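# From two-sample tests to classifiers in high-dimensional Gaussian LDA

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider two normal populations with a common unknown covariance matrix, in any dimension, and show how to turn a test of equal means into a classifier. Given any exact p-value, let $\hat d$ be the standardized mean difference at which Student's test would report the same p-value. With $k$ further observations per class, $k$ at most the smaller class size, we construct a classifier whose expected error is at most $\mathrm E\,\Phi(-\hat d/2)+C/k$ for all means and covariance matrices. The function $\Phi(-\hat d/2)$ cannot be improved. For balanced classes and a Mahalanobis distance bounded away from zero and infinity we prove a converse: on an arbitrary parameter set, Bayes consistent classification and Bahadur efficient testing become possible at the same order of sample size. This first classifier is not claimed to be linear or fast. A second construction has polynomial overhead for bounded Mahalanobis distance. It turns a test that detects a given set of Fisher directions under every covariance matrix into a nearly Bayes optimal classifier for those directions.

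**Keywords and phrases:** High-dimensional LDA, two-sample test, Bahadur slope, spherical isoperimetry, sparsity.

**Contents:** 1. Introduction. 2. Classifiers built from tests and their properties. 3. Conclusions. 4. Appendix.

## 1. Introduction

Linear discriminant analysis (LDA) is the standard way to assign an observation to one of two normal populations with a common covariance matrix. With few features it approaches the Bayes error. With more features than observations it can be as poor as guessing [4].

The literature has responded by finding structures under which classification remains possible. [25] assumed that the covariance matrix and the mean difference are sparse. [7] assumed instead that Fisher's direction is sparse. [21] estimated this direction by the Lasso, using Fisher's observation [10] that LDA is a least squares regression of the labels on the features. Li and Jia [19] proved that this Lassoed rule approaches the Bayes error under a restricted eigenvalue condition. [8] obtained minimax rates for sparse directions and bounded eigenvalues.

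Each of these results is tied to one structure. The question behind them is more general: when can one classify well without being able to estimate the covariance matrix? We answer it by a comparison with a problem that looks much easier, testing whether the two means differ at all.

It is well known that a classifier gives a test. [15] studied the power of such tests, and [11] showed that they are minimax optimal or nearly so in several nonparametric classes. [23] obtained optimal Bahadur slopes for the nonparametric null hypothesis by betting. The opposite direction is less clear, and significance is often a poor guide to prediction [20]. [24] proposed converting any p-value to an effect size through Student's distribution, but as a descriptive index. In learning theory, [26] and [16] derived learners from refutation algorithms at polynomial cost. Their refuters must handle arbitrary feature distributions or arbitrary label noise, which a normal-theory test need not do.

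Our contributions, all for normal populations with a common covariance matrix, are as follows.

1. Every exact p-value yields a classifier that performs as well as a single feature with the same p-value would, up to a small additive error (Theorem 2.2). The bound holds in finite samples and needs only a few extra observations. There is no condition on the dimension, the means or the covariance matrix.
2. For balanced classes and separations bounded away from zero and infinity, the conversion extends asymptotically to all valid p-values and has a converse with the same constant (Theorem 2.4). On any such parameter set, this determines the order of the sample size needed for Bayes consistency in terms of testing (Corollary 2.5).
3. For bounded Mahalanobis distance, a fixed-level test that works for every covariance matrix yields a nearly Bayes optimal classifier with polynomial overhead (Theorem 2.6). Thus, up to polynomial changes in sample size, eigenvalue conditions can be removed from polynomial-time sparse LDA if and only if they can be removed from sparse testing (Corollary 2.7).

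Our starting point is the least squares formulation. [19] stress that the binary labels do not follow a linear model. We use a different feature of that formulation: the normal model is preserved when the labels and the design are rotated together. The label vector can therefore be treated as a point on a sphere, and a small p-value says that this point lies in a small set. The two possible labels of a new observation give two nearby points. Isoperimetry limits how often both can lie in the small set.

Section 2 states the results and Section 3 concludes. The proofs of the theorems are in Section 4.

## 2. Classifiers built from tests and their properties

We observe independent samples of sizes $n_1,n_2$ from $\mathrm N(\mu^{(1)},\Sigma)$ and $\mathrm N(\mu^{(2)},\Sigma)$ on $\mathbb R^p$, with $\Sigma$ positive definite. Put
$$n=n_1+n_2,\quad \delta=\mu^{(1)}-\mu^{(2)},\quad \beta^*=\Sigma^{-1}\delta,\quad \Delta^2=\delta^{\mathrm T}\Sigma^{-1}\delta,$$
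and $\|b\|_\Sigma^2=b^{\mathrm T}\Sigma b$. The letter $C$ denotes absolute constants that may change from line to line, and subscripts indicate dependence on other quantities.

### 2.1. Review of LDA and p-values

A classifier is a function $f:\mathbb R^p\to[0,1]$ computed from the training data, where $f(x)$ is the probability of assigning $x$ to class 1. Let $R_n$ be the average of its two class error probabilities, conditional on all the training data. Then $R_n\ge R:=\Phi(-\Delta/2)$, the Bayes error.

Let $N=n-1$ and $r=\sqrt{n_1n_2/n}$. A fixed orthogonal transformation of the sample index turns the data into $z_0$, which is $\sqrt n$ times the grand mean, and an independent $N\times p$ matrix
$$Y=r\,e_1\delta^{\mathrm T}+E,\tag{2.1}$$
where $E$ has independent $\mathrm N(0,\Sigma)$ rows. In these coordinates $Y$ is the centered design and $e_1$ is the normalized centered label vector.

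We call a $\mathrm N(s\delta,\Sigma)$ vector a *row of amplitude $s$*. Amplitudes can be reduced without knowing $\Sigma$. If $y,y'$ are independent rows of amplitudes $s,0$ and $0\le\lambda\le1$, then $\lambda y+\sqrt{1-\lambda^2}\,y'$ has amplitude $\lambda s$. We call this *shrinking*.

**Definition 2.1.** A statistic $P=P(z_0,Y)\in[0,1]$ is a *valid* p-value if $\Pr(P\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$ whenever $\delta=0$. It is *exact* if equality always holds. It is *rotation-valid* if, for almost every $(z_0,Y)$ and a Haar distributed orthogonal matrix $O$,
$$\Pr\nolimits_O\{P(z_0,OY)\le\alpha\}\le\alpha\quad\text{for all }\alpha\in[0,1].$$
Its *equivalent effect size* $\hat d\in[-\infty,\infty]$ is defined by $\Pr(t_{n-2}>r\hat d)=P$, where $t_{n-2}$ is a Student variable.

Every exact p-value is rotation-valid. Indeed, the displayed probability is a function of $(z_0,Y^{\mathrm T}Y)$, which is complete under the null hypothesis, and its null expectation is $\alpha$. Bonferroni combinations of rotation-valid p-values are rotation-valid. So is the p-value of any statistic calibrated by random rotations [17], such as the minimum of the Lasso criterion in [19].

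### 2.2. A finite-sample bound

For $p=1$ and the one-sided Student test, $\hat d$ is the usual standardized mean difference, and $\Phi(-\hat d/2)$ estimates the error of classifying by that feature. Our first result shows that this error is attainable for every rotation-valid test, in every dimension.

**Theorem 2.2.** *Let $P$ be rotation-valid, $3\le k\le\min(n_1,n_2)$ and $J\ge1$. There is a classifier, using the sample and $Jk$ further observations per class, with the following properties for all $\mu^{(1)},\mu^{(2)},\Sigma$.*

1. $\mathrm E R_n\le \mathrm E\,\Phi(-\hat d/2)+C/k$.
2. *For every real $s$,*
$$\mathrm E(R_n-s)_+\le \mathrm E\{\Phi(-\hat d/2)-s\}_++C\,(k^{-1/2}+J^{-1/2}).$$

The classifier depends on the problem only through the test. Whatever structure the test exploits, in the means or in the covariance matrix, is inherited. The remainders vanish as soon as $k,J\to\infty$, however large $p$ is.

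The bound is sharp. For $p=1$, $\delta>0$ and the one-sided Student test, the right side of part 1 tends to the Bayes error as $k\to\infty$. Hence $\Phi(-\,\cdot\,/2)$ cannot be replaced by a bounded continuous function that is smaller at any positive argument.

The construction rests on a deterministic lemma. Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^N$, and define
$$a_k=\tfrac12\big(1+\tfrac1{2k}\big)^{-1/2},\qquad \sin(\alpha_0/2)=a_k/r.$$
Since $r^2\ge k/2$, we have $\alpha_0\le\pi/3$. Let $\nu$ be the law of two independent uniform points $(u,u')$ conditioned on their angle $A$ being at most $\alpha_0$. Let $O_u$ be uniform among the orthogonal matrices that send $u$ to $e_1$. Write $z=(z_0,X)$ for a vector in $\mathbb R^p$ together with an $N\times p$ matrix.

**Lemma 2.3.** *Under the conditions of Theorem 2.2 there is a measurable $F(z,u,u')\in[0,1]$ with $F(z,u,u')+F(z,u',u)=1$ such that, for almost every $(z,u)$,*
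$$\bar F(z,u):=\int F(z,u,u')\,\nu(du'\mid u)\le \mathrm E_{O_u}\Phi\{-\hat d(z_0,O_uX)/2\}+C/k.$$

Here $F(z,u,u')$ is the probability of preferring the label vector $u'$ to $u$. It is a continuous version of the one-inclusion graph predictor of [13]. Such predictors need not have optimal high-probability guarantees [1], and part 2 of the theorem requires a separate argument.

---

**Algorithm 1** Classification from a p-value

**Require:** the main sample $(z_0,Y)$, $J$ auxiliary samples with $k$ observations per class, and a new observation $x$.

1. Pick one auxiliary sample at random. By (2.1) it supplies its grand mean $\bar\mu$, a row of amplitude $\sqrt{k/2}$ and $2k-2$ rows of amplitude $0$. Form $2a_k(x-\bar\mu)$, which has amplitude $a_k$ for class 1 and $-a_k$ for class 2.
2. Draw $A$ as under $\nu$ and put $a=r\sin(A/2)$. From the rows of step 1, make by shrinking $k$ independent rows of amplitudes $\pm a,\sqrt{k/2-a^2},0,\dots,0$.
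3. From $Y$, make $N-k$ independent rows of amplitudes $\sqrt{r^2-k/2},0,\dots,0$. Stack all $N$ rows as $\tilde Y$. Let $\ell_g\in\mathbb R^N$ list their amplitudes when $x$ is from class $g$.
4. Draw a Haar matrix $O$. Put $X=O\tilde Y$, $u_g=O\ell_g/r$ and $z=(z_0,X)$.

**return** class 2 with probability $F(z,u_1,u_2)$, and class 1 otherwise.

---

### 2.3. Asymptotic optimality

Consider a sequence of problems along which $n\to\infty$. Each has an arbitrary dimension and an arbitrary set $\Theta$ of parameters $(\mu^{(1)},\mu^{(2)},\Sigma)$. The targets $d,d_i$ below may depend on the problem and on the parameter. Every $o_P(1)$ is uniform over $\Theta$. We assume:

**(C1)** All samples are balanced. For fixed constants $0<d_0\le D$, we have $\Delta\le D$ on $\Theta$ and all targets lie in $[d_0,D]$.

The *slope* of a p-value based on $n$ observations is $-(2/n)\log P$, as in [3].

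**Theorem 2.4.** *Assume (C1).*

1. *If valid p-values based on $n$ observations have slope at least $\log(1+d^2/4)-o_P(1)$, then there are classifiers based on $n+o(n)$ observations with*
$$R_n\le\Phi(-d/2)+o_P(1).$$
2. *Fix $0\le s_1<\dots<s_I<s_{I+1}=1$. Suppose that for each $i\le I$ there are classifiers based on $s_in+o(n)$ observations with conditional error at most $\Phi(-d_i/2)+o_P(1)$. Then there are valid p-values based on $n$ observations with slope at least*
$$\sum_{i=1}^I(s_{i+1}-s_i)\log(1+d_i^2/4)-o_P(1).$$

Plot the attainable value of $\log(1+d^2/4)$ against the fraction of the sample used. The theorem places the best slope between the area under this learning curve and its final height. It also gives a classification cost for multiplicity corrections. A Bonferroni factor $e^{\kappa n/2}$ lowers the slope by $\kappa$, so it divides the guaranteed value of $1+d^2/4$ by $e^{\kappa}$, whatever the dependence among the tests.

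**Corollary 2.5.** *Assume (C1), and let $m\to\infty$ along the sequence. The following are equivalent.*

1. *Whenever $n/m\to\infty$, there are valid p-values with slope at least $\log(1+d^2/4)-o_P(1)$.*
2. *Whenever $n/m\to\infty$, there are classifiers with $R_n\le\Phi(-d/2)+o_P(1)$.*

To see this, apply part 1 of the theorem to half of the sample. Conversely, apply part 2 with $I=1$, $s_1=0$ and about $\sqrt{nm}$ training observations.

For $d=\Delta$, the first statement is Bahadur efficiency: the test has the slope of Student's test applied to the unknown score $x^{\mathrm T}\beta^*$. The second is $R_n-R\to0$ in probability. This is the property proved for the Lassoed rule, under sparsity and eigenvalue conditions, in [19, Theorem 2.8].

### 2.4. Polynomial-time classification

The function $F$ solves an infinite-dimensional convex program. We now give a reduction that only calls the test as a subroutine, and that needs only a fixed level and power. Let $\mathcal K\subset\mathbb R^p$ be any set, and let $m\ge2$, $D\ge1$ and $0<\varepsilon\le1/2$.

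**(C2)** $T$ is a test based on $m$ observations per class. For every positive definite $\Sigma'$, it rejects with probability at most $1/4$ when both classes are $\mathrm N(0,\Sigma')$. It rejects with probability at least $3/4$ when they are $\mathrm N(\pm\Sigma'\beta/2,\Sigma')$ with $\beta\in\mathcal K$ and $\varepsilon\le\|\beta\|_{\Sigma'}\le D$.

**Theorem 2.6.** *Under (C2) there is a randomized classifier with*
$$\mathrm E R_n\le R+\varepsilon$$
*for all parameters with $\beta^*\in\mathcal K$ and $\Delta\le D$. Training it and classifying a point take at most $(mD/\varepsilon)^C$ observations, $(mD/\varepsilon)^C$ calls to $T$ and $p(mD/\varepsilon)^C$ further operations.*

We count real arithmetic operations and scalar random draws. None of these bounds involves the eigenvalues of $\Sigma$, and the algorithm does not need to know $\mathcal K$.

Now let $\mathcal K$ be the set of vectors with at most $q$ nonzero entries. Call a method *efficient* if its sample size is polynomial in $(q,\log p,D,1/\varepsilon)$ and its running time is polynomial in these quantities and $p$.

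**Corollary 2.7.** *An efficient classifier with $\mathrm ER_n\le R+\varepsilon$ for all $\Sigma$, all $q$-sparse $\beta^*$ and $\Delta\le D$ exists if and only if an efficient test satisfying (C2) exists.*

One direction is Theorem 2.6. For the other, run the classifier with accuracy $\varepsilon/100$. If $\Delta\ge\varepsilon$, Markov's inequality gives $R_n\le1/2-\varepsilon/15$ with probability at least $0.9$, whereas $R_n=1/2$ under the null. A validation sample of size $C/\varepsilon^2$ separates the two cases.

The corollary does not decide whether such methods exist. For sparse regression without eigenvalue conditions, [5] and [14] give evidence of computational gaps by deriving tests from predictors. Theorem 2.6 supplies a reduction in the opposite direction for LDA.

## 3. Conclusions

For normal populations with a common covariance matrix, an exact p-value certifies an attainable misclassification error through the same formula as in one dimension. For balanced classes and separations bounded away from zero and infinity, the converse also holds, up to the order of the sample size. The search for structures that make high-dimensional LDA possible can thus be carried out entirely in terms of tests.

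Three limitations remain. The sharp conversion is not known to be computable in polynomial time, and the polynomial-time conversion needs a much larger sample than its test. Both classifiers are randomized and generally nonlinear. Finally, the remainders are additive, so they do not control the ratio $R_n/R$ studied in [19] when $R$ is very small.

## 4. Appendix

We first derive Theorem 2.2 from Lemma 2.3 and then prove the lemma. The proofs of Theorems 2.4 and 2.6 follow.

### 4.1. Proof of Theorem 2.2

Fix the index of the auxiliary sample and let $x$ be from class 1. Class 2 is symmetric, since $\nu$ is symmetric and the error probability is then $F(z,u_2,u_1)$.

**Step one: the expected error.** The vectors $\ell_1,\ell_2$ have length $r$ and angle $A$, so $(u_1,u_2)\sim\nu$. Given $A$, the rows of $\tilde Y$ are independent with covariance $\Sigma$. Hence
$$X=r\,u_1\delta^{\mathrm T}+\tilde E,$$
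where $\tilde E$ is distributed as $E$, and $z_0$, $\tilde E$ and $(A,O)$ are independent. This has three consequences:

- Given $(z,u_1)$, the law of $u_2$ is $\nu(\cdot\mid u_1)$.
- The pair $(z,u_1)$ has a density.
- The pair $(z_0,O_{u_1}X)$ is distributed as $(z_0,Y)$.

Lemma 2.3 and Jensen's inequality therefore give, for every $s$,
$$\mathrm E\{\bar F(z,u_1)-s\}_+\le\mathrm E\{\Phi(-\hat d/2)-s\}_++C/k.\tag{4.1}$$
The error probability is $\mathrm E\bar F(z,u_1)$, so $s=0$ proves part 1.

**Step two: conditioning on the main sample.** Write $O=(O',O'')$, where $O'$ has $k$ columns. Let $\mathcal G$ be generated by the main sample, $z$, $u_1$ and $O''$. We show that
$$\mathrm E\big\{\mathrm E[F(z,u_1,u_2)\mid\mathcal G]-\bar F(z,u_1)\big\}^2\le C/k.\tag{4.2}$$

The last $N-k$ rows of $\tilde Y$ are functions of the main sample. Given $(A,O)$ and the main sample, the first $k$ rows contribute to $X$ a normal matrix with mean $(I-O''O''^{\mathrm T})ru_1\delta^{\mathrm T}$ and covariance $(I-O''O''^{\mathrm T})\otimes\Sigma$. Thus the joint law of $X$ and the main sample depends on $(A,O)$ only through $(u_1,O'')$. It follows that $u_2$ has the same law given $\mathcal G$ as given $(u_1,O'')$.

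We describe that law. The first $k$ coordinates of $\ell_1$ have squared length $k/2$ and the others are constant, so $A$ is independent of $(u_1,O'')$. Write
$$u_2=\cos A\;u_1+\sin A\;v,$$
and let $W$ be the orthogonal complement of $u_1$ and the columns of $O''$. It has dimension $k-1$. Given $(A,u_1,O'')$, the projection of $u_2$ on $W$ has uniform direction and length $(2a/r)\sqrt{1-2a^2/k}$. Since $\sin A\le2a/r$, the component of $v$ orthogonal to $W$ has squared length at most $2a^2/k\le1/(2k)$.

Let $u_2^*$, with angle $A^*$ and direction $v^*$, be a conditionally independent copy of $u_2$ given $\mathcal G$. Put $\gamma=\langle v,v^*\rangle$. Conditionally on $(z,u_1,A,A^*)$, the description above gives
$$|\mathrm E\gamma|\le C/k,\qquad \mathrm E\gamma^2\le C/k.$$
Under the same conditioning, the law of $(v,v^*)$ is invariant under rotations of $u_1^\perp$, because $(z_0,\tilde E)$ is independent of $(A,O)$.

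By the Funk–Hecke formula, the covariance of a $[0,1]$-valued function of $v$ and one of $v^*$ is then at most $\sup_{j\ge1}|\mathrm EQ_j(\gamma)|$. Here $Q_j$ is the Gegenbauer polynomial normalized by $Q_j(1)=1$. It has the representation
$$Q_j(\gamma)=\mathrm E_{U'}\big(\gamma+\mathrm i\sqrt{1-\gamma^2}\,U'\big)^j,$$
where $U'$ is a coordinate of a uniform unit vector in $\mathbb R^{N-2}$; see [22] for both facts. Thus $Q_1(\gamma)=\gamma$, and $|Q_j(\gamma)|\le\gamma^2+1/(N-2)$ for $j\ge2$. The covariance is therefore at most $C/k$.

Since $A$ and $A^*$ are independent given $(z,u_1)$, we obtain
$$\mathrm E\,F(z,u_1,u_2)F(z,u_1,u_2^*)\le\mathrm E\,\bar F(z,u_1)^2+C/k,$$
which is (4.2).

**Step three: averaging.** Let $q_g$ be the class $g$ error probability given only the main sample. By Jensen's inequality, (4.1) and (4.2),
$$\mathrm E(q_g-s)_+\le\mathrm E\{\Phi(-\hat d/2)-s\}_++Ck^{-1/2}.$$
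Given the main sample, $R_n$ is an average of $J$ independent $[0,1]$-valued variables with mean $(q_1+q_2)/2$. Its conditional standard deviation is at most $J^{-1/2}$, and part 2 follows. □

### 4.2. Proof of Lemma 2.3

**Step one: isoperimetry.** Let $U$ be a coordinate of a uniform unit vector in $\mathbb R^{N-1}$, independent of $A$. If the spherical cap of measure $x$ has angular radius $\theta$, put
$$G(x)=\Pr\{U>\tan(A/2)\cot\theta\}.$$
This function is continuous and nondecreasing, with $G(0)=0$ and $G(1)=1$.

If $u$ is at angle $\theta$ from a pole $e$, then $\langle u',e\rangle$ is distributed as $\cos A\cos\theta+U\sin A\sin\theta$. So $G(x)$ is the probability that $u'$ is closer to the pole than $u$. For a cap $B$, symmetry of $\nu$ therefore gives $\frac12\nu(B\times B)=\int_0^{\sigma(B)}G$.

The rearrangement theorem of Baernstein and Taylor [2] implies the following. For a bounded nondecreasing function $\chi$, caps maximize $\iint_{B\times B}\chi(\langle u,u'\rangle)\,d\sigma\,d\sigma$ among Borel sets $B$ of given measure. Taking $\chi=\mathbf 1_{[\cos\alpha_0,1]}$, we get
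$$\tfrac12\nu(B\times B)\le\int_0^{\sigma(B)}G(x)\,dx\quad\text{for every }B.$$

Put $w(z,u)=\mathrm E_{O_u}G\{P(z_0,O_uX)\}$. If $u$ is uniform, then $O_u$ is Haar. For almost every $z$, rotation-validity thus gives
$$\Pr\{P(z_0,O_uX)>x,\ u\in B\}\ge(\sigma(B)-x)_+.$$
Integrating against $dG(x)$ yields
$$\int_Bw(z,u)\,\sigma(du)\ge\int_0^{\sigma(B)}G\ge\tfrac12\nu(B\times B)\quad\text{for every }B.\tag{4.3}$$

**Step two: choosing $F$.** Inequality (4.3) is the continuous form of the classical condition for orienting a graph with bounded out-degrees [12]. We prove directly that it suffices.

Give $z$ the standard normal law, independently of $(u,u')\sim\nu$. The functions $F\in[0,1]$ with $F(z,u,u')+F(z,u',u)=1$ form a weakly compact convex subset of $L^2$. The continuous convex functional $\mathrm E(\bar F-w)_+^2$ attains its minimum on this set. Let $F$ be a minimizer and put $h=(\bar F-w)_+$.

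Let $F_0$ equal $1$, $1/2$ or $0$ according as $h(z,u)$ is less than, equal to or greater than $h(z,u')$. Put $B_{z,t}=\{u:h(z,u)>t\}$. First-order optimality and (4.3) give
$$\begin{aligned}\mathrm E\,h\bar F\le\mathrm E\,h\bar F_0&=\tfrac12\mathrm E\min\{h(z,u),h(z,u')\}\\&=\mathrm E\int_0^\infty\tfrac12\nu(B_{z,t}\times B_{z,t})\,dt\le\mathrm E\,hw.\end{aligned}$$
Hence $\mathrm Eh^2=\mathrm E\,h(\bar F-w)\le0$, and $\bar F\le w$ almost everywhere.

**Step three: normal approximation.** If $\theta$ is the angle between a uniform point and a pole, then $\sqrt{n-2}\cot\theta$ has the law $t_{n-2}$. Therefore, for a given value of $P$,
$$G(P)=\Pr\{\sqrt{n-2}\,U>\Lambda\hat d/2\},\qquad \Lambda=2r\tan(A/2).$$
The law of $\sqrt{n-2}\,U$ is within $C/n$ of $\mathrm N(0,1)$ in total variation [9]. Also $|\Phi(\Lambda x)-\Phi(x)|\le C|\Lambda-1|$ for all $x$. Concavity of the sine gives
$$2a_kA/\alpha_0\le\Lambda\le1/\cos(\alpha_0/2)\le1+C/k.$$

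The density of $A$ is proportional to $\sin^{N-2}$, and $\sin x/\sqrt x$ increases on $(0,\pi/3]$. So $A/\alpha_0$ is stochastically larger than a $\mathrm{Beta}(N/2,1)$ variable, and $\mathrm E(1-A/\alpha_0)\le2/N$. Thus $\mathrm E|\Lambda-1|\le C/k$, and $G(P)\le\Phi(-\hat d/2)+C/k$. Together with $\bar F\le w$, this proves the lemma. □

### 4.3. Proof of Theorem 2.4

#### 4.3.1. Two useful lemmas

The first lemma recalibrates a valid p-value without changing its slope.

**Lemma 4.1.** *Let $P$ be valid. Put $H(\alpha)=\Pr_O\{P(z_0,OY)\le\alpha\}$ and $P^*=H(P)$. Then $P^*$ is rotation-valid. If $\Delta\le D$, then for every $\alpha>0$,*
$$\Pr(P\le\alpha,\ P^*>n\alpha)\le C_Dn^{-1/2}.$$

*Proof.* The function $H$ is unchanged by rotating $Y$, and it is the distribution function of $P(z_0,OY)$. This gives the first claim.

For uniform $u$ and $\rho\ge0$, the density of $\rho u\delta^{\mathrm T}+E$ relative to the law of $E$ is
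$$L_\rho(Y)=e^{-\rho^2\Delta^2/2}\int\cosh(\rho\,u^{\mathrm T}Y\beta^*)\,\sigma(du).$$
Under the true parameter, $OY$ has density $L_r$. Consider the null distribution with the same grand mean and covariance $\Sigma+(r^2/N)\delta\delta^{\mathrm T}$. Under it, $Y$ has density $\mathrm EL_\rho$ with $\rho^2=r^2\chi_N^2/N$.

The event $N\le\chi_N^2\le N+1$ has probability at least $1/(C\sqrt n)$, and on it $L_\rho\ge e^{-D^2}L_r$. The ratio of the true density of $z_0$ to its null density is at most $(1+D^2)^{1/2}$. Validity of $P$ now gives $\mathrm EH(\alpha)\le C_D\sqrt n\,\alpha$ under the true parameter. The event in the lemma implies $H(\alpha)>n\alpha$, so Markov's inequality finishes the proof. □

For $f:\mathbb R^p\to[0,1]$ and $\xi\sim\mathrm N(0,\Sigma)$, put $\Pi(h)=\mathrm Ef(h+\xi)$. Then $\nabla\Pi(h)=\Sigma^{-1}\mathrm E\,\xi f(h+\xi)$. With $\phi$ the standard normal density,
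$$\|\nabla\Pi\|_\Sigma\le\phi(\Phi^{-1}(\Pi))\le\tfrac12,\qquad\|\nabla\Pi(h)-\nabla\Pi(h')\|_\Sigma\le\|h-h'\|_{\Sigma^{-1}}.\tag{4.4}$$
To check these standard bounds, take $\Sigma=I$ and let $Z$ be the projection of $\xi$ on a unit vector. For a given $\mathrm Ef$, the value of $\mathrm EZf$ is largest when $f$ is the indicator of an upper tail of $Z$. Second directional derivatives equal $\mathrm E(Z^2-1)f$, which is at most $1$ in absolute value.

The second lemma approximates a linear score using only evaluations of $f$. We allow $f$ to depend on a random seed $\omega$, and $\Pi$ then includes the average over $\omega$.

**Lemma 4.2.** *Let $L\ge16$ and $\eta=L^{-1/4}$. Let $x_l\sim\mathrm N(x_0,(1-\eta^2)\Sigma)$, copies $\omega_l$ of $\omega$, and $y\sim\mathrm N(h,\Sigma)$ all be independent. Put $c=\nabla\Pi(x_0)$ and*
$$g(y)=\frac1{2\eta L}\sum_{l=1}^L\{f(x_l+\eta y,\omega_l)-f(x_l-\eta y,\omega_l)\}.$$
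*Then $\{\mathrm E(g(y)-c^{\mathrm T}y)^2\}^{1/2}\le C\eta\,(1+\|h\|^2_{\Sigma^{-1}})$.*

*Proof.* We may take $\Sigma=I$ and $x_0=0$. Write $y=h+\xi'$. The conditional mean of $f(x_l+\eta y,\omega_l)$ given $y$ is the Ornstein–Uhlenbeck smoothing of $\mathrm E_\omega f(\eta h+\cdot\,,\omega)$, evaluated at $\xi'$. This smoothing multiplies the Hermite component of degree $j$ by $\eta^j$. The conditional mean is therefore within $\eta^2$ in $L^2$ of
$$\Pi(\eta h)+\eta\nabla\Pi(\eta h)^{\mathrm T}\xi'.$$
By (4.4), it is within $\eta^2(1+\|h\|+\|h\|^2/2)$ of $\Pi(0)+\eta c^{\mathrm T}y$. The same holds with $-y$ in place of $y$. Subtract the two expansions and divide by $2\eta$. Finally, the variance of $g(y)$ given $y$ is at most $1/(4\eta^2L)=\eta^2/4$. □

#### 4.3.2. Proof of Theorem 2.4

For balanced samples $r=\sqrt n/2$. The form of Student's density gives, uniformly for $x$ in compact subsets of $[0,\infty)$,
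$$-\frac2n\log\Pr(t_{n-2}>rx)\to\log(1+x^2/4).\tag{4.5}$$

**Part 1.** Apply Lemma 4.1 with $\alpha=\{1+(d-\epsilon)^2/4\}^{-n/2}$ for any fixed small $\epsilon>0$. By (4.5), the equivalent effect size of $P^*$ is at least $d-o_P(1)$. Now use part 2 of Theorem 2.2 for $P^*$, with $s=\Phi(-d/2)$ and $k=J=\lfloor n^{1/3}\rfloor$.

**Part 2.** We first build a test from one fixed classifier $f$ and $n$ fresh observations.

**Step one: a good linear score.** Suppose that the error of $f$ is at most $\Phi(-d'/2)$, where $d'\ge d_0/2$. For $t\in[0,1]$ put
$$\pi(t)=\Pi(\mu^{(2)}+t\delta),\qquad c_t=\nabla\Pi(\mu^{(2)}+t\delta),\qquad \psi(t)=\Phi^{-1}(\pi(t)).$$
Then $\pi(1)-\pi(0)\ge1-2\Phi(-d'/2)$. Centered intervals have the largest normal measure for their length, so $\psi(1)-\psi(0)\ge d'$.

By (4.4), $|\psi'|\le D$. Also $\pi(1)$ is bounded away from $0$ and $\pi(0)$ away from $1$, so $|\psi|\le C_{d_0,D}$ on $[0,1]$. The mean value theorem gives $t^*$ with $\psi'(t^*)\ge d'$. For $\phi_*=\phi(\psi(t^*))$, which is bounded away from zero, we conclude that
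$$\delta^{\mathrm T}c_{t^*}\ge d'\phi_*,\qquad\|c_{t^*}\|_\Sigma\le\phi_*.\tag{4.6}$$

**Step two: a valid test.** Take $L=\lfloor\sqrt n\rfloor$ and $\eta=L^{-1/4}$. Two observations per class yield a $\mathrm N(\mu^{(2)}+t\delta,(1-\eta^2)\Sigma)$ vector: combine the two class means with weights $t,1-t$ and add a suitable multiple of a within-class difference. So $4L$ extra observations give the function $g_t$ of Lemma 4.2, with $x_0=\mu^{(2)}+t\delta$, for every $t$.

With $Y$ as in (2.1), put
$$Z_t=N\int g_t(Y^{\mathrm T}v)\,v\,\sigma(dv)\in\mathbb R^N.$$
Replacing $Y$ by $OY$ replaces $Z_t$ by $OZ_t$. Under the null hypothesis $Z_t$ is thus spherically distributed, for any $f$, as in the exact tests of [18].

Let $\theta_t$ be the angle between $Z_t$ and $e_1$. The upper Student tail at $\sqrt{n-2}\cot\theta_t$ is a valid p-value, where we report $1$ if $Z_t=0$. Our test is the Bonferroni combination of these p-values over the multiples $t$ of $\eta$ in $[0,1]$.

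**Step three: its slope.** We have $Yc_t=N\int(c_t^{\mathrm T}Y^{\mathrm T}v)\,v\,d\sigma$. The vector $Y^{\mathrm T}v$ is a row of amplitude $rv_1$, and $\int(rv_1)^4d\sigma\le C$. Bessel's inequality and Lemma 4.2 give
$$\mathrm E\|Z_t-Yc_t\|^2\le N\int\mathrm E\{g_t(Y^{\mathrm T}v)-c_t^{\mathrm T}Y^{\mathrm T}v\}^2\,d\sigma\le C_D\eta^2N.$$
Consequently the first coordinate of $Z_t/\sqrt N$ is $\delta^{\mathrm T}c_t/2+o_P(1)$. The vector of its other coordinates has length $\|c_t\|_\Sigma+o_P(1)$.

At the grid point nearest to $t^*$, (4.4) and (4.6) give $\cot\theta_t\ge d'/2-o_P(1)$. By (4.5), the combined test has slope at least $\log(1+d'^2/4)-o_P(1)$.

**Step four: several classifiers.** Order the observations, alternating between the classes. Train classifier $i$ on the first $s_in+o(n)$ of them. Apply steps two and three to the later observations with indices between $s_in$ and $s_{i+1}n$, obtaining $P_i$.

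Each $P_i$ is valid given all earlier observations. Hence $\prod_iP_i$ is stochastically at least as large under the null as a product of $I$ independent uniform variables, and Fisher's combination is valid. When $\prod_iP_i=x$, this combination is at most $x(1+|\log x|)^I$.

For any fixed $0<\epsilon<d_0/2$, step one applies with $d'=d_i-\epsilon$ with probability tending to one. Adding the exponents proves part 2. □

### 4.4. Proof of Theorem 2.6

The algorithm repeatedly fits a residual, as in least squares boosting [6]. The point is that adjusting for a noisy linear score changes the covariance matrix but preserves the Fisher direction, so that (C2) continues to apply. Put
$$r=\sqrt{m/2},\qquad J=\lceil30000\,r^2D^2\rceil,\qquad \bar V=27J,\qquad \lambda=1/(4\sqrt{\bar V}).$$
The integers $K\ge2m+1$ and $L$ and a tolerance $\varepsilon_0$ are chosen in step five. Each use of $\zeta$ denotes a fresh standard normal variable.

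**Step one: scores.** A score is a randomized map $S:\mathbb R^p\to\mathbb R$. Say that $S$ is *$\epsilon$-close to $(b,\tau)$* if the law of $(y,S(y))$ is within $\epsilon$ in total variation of that of $(y,b^{\mathrm T}y+\tau\zeta)$, for rows $y$ of each of the amplitudes $0,\pm a_K,\sqrt K$. Any such row can be made from $O(K)$ observations. Define
$$V=\|b\|_\Sigma^2+\tau^2,\qquad M=b^{\mathrm T}\delta,\qquad \Psi=M/\sqrt V,$$
$$\Sigma'=\Sigma-\Sigma bb^{\mathrm T}\Sigma/V,\qquad \delta'=\delta-\Sigma b\,M/V.$$
Direct calculation gives
$$\delta'=\Sigma'\beta^*,\qquad\|\beta^*\|_{\Sigma'}^2=\Delta^2-\Psi^2.\tag{4.7}$$
In steps two and three, $S$ is $\varepsilon_0$-close to $(b,\tau)$ with $\tau\ge1$ and $V\le\bar V$. In particular $\Sigma'$ is positive definite. The algorithm can evaluate $S$ but does not know $b$ or $\tau$.

**Step two: simulating the residual problem.** Draw a row $y_0$ of amplitude $s_0=\sqrt K$ and rows $y_1,\dots,y_K$ of amplitude $s_i=0$, and evaluate their scores $S^{(i)}$. Suppose first that $S^{(i)}=b^{\mathrm T}y_i+\tau\zeta$ exactly. Given the scores, the $y_i$ are then independent with laws
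$$\mathrm N(s_i\delta'+S^{(i)}\Sigma b/V,\ \Sigma').$$

Take an orthonormal basis of the orthogonal complement of the score vector in $\mathbb R^{K+1}$, starting with the direction of the projection of $(s_i)$. Combining the $y_i$ with these basis vectors gives $K$ independent normal vectors with covariance $\Sigma'$. The first has mean $\varrho\delta'$ and the others have mean zero, where
$$\varrho^{-2}=\frac1K+\frac{(S^{(0)})^2}{K\sum_{i\ge1}(S^{(i)})^2}$$
is observed. Since $|\Psi|\le D$, we have $\mathrm E\varrho^{-2}\le CD^2/K$.

If $\varrho\ge2r$, draw $t$ uniformly from $[0,1]$ and combine the first two vectors into
$$B\sim\mathrm N(tr\delta',(1-\lambda^2)\Sigma').$$
Let $E'$ consist of $2m-1$ of the other vectors. If $\varrho<2r$, set $B$ and $E'$ to zero. The seed $\omega$ consists of $B$, $E'$ and any internal randomness of $T$.

Call the seed *ideal* if $B$ always has the displayed law and $E'$ has independent $\mathrm N(0,\Sigma')$ rows, independent of $B$. By Markov's inequality and closeness of $S$, the actual seed is within total variation distance
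$$\varepsilon_1=(K+1)\varepsilon_0+Cr^2D^2/K$$
of an ideal one. We will ensure that $\varepsilon_1\le\lambda/(8rD)$.

**Step three: a direction from the test.** In the coordinates (2.1), write the rejection indicator as $T(B,E')$. The first argument is the row that carries the mean difference, and $E'$ holds the other rows, including $z_0$. Define
$$f(y,\omega)=T(B+\lambda y,E'),\qquad c=\lambda^{-1}\Sigma^{-1}\mathrm E\,\xi f(\xi,\omega),$$
with $\xi\sim\mathrm N(0,\Sigma)$. We claim that
$$\|c\|_{\Sigma'}\le1,\qquad\text{and}\qquad c^{\mathrm T}\delta'\ge\frac1{8r}\ \text{ if }\ \Delta^2-\Psi^2\ge\varepsilon^2.\tag{4.8}$$

Let $c^\circ$ be the value of $c$ for an ideal seed. Given $t$, the vector $B+\lambda\xi$ then has covariance $\tilde\Sigma=\Sigma'+\lambda^2vv^{\mathrm T}$, where $v=\Sigma b/\sqrt V$. Put $\tilde\Pi(h)=\mathrm E\,T(h+\tilde\xi,E')$ with $\tilde\xi\sim\mathrm N(0,\tilde\Sigma)$. Differentiating $\mathrm Ef(h+\xi,\omega)=\int_0^1\tilde\Pi(tr\delta'+\lambda h)\,dt$ at $h=0$ gives
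$$c^\circ=\int_0^1\nabla\tilde\Pi(tr\delta')\,dt,\qquad r\,\delta'^{\mathrm T}c^\circ=\tilde\Pi(r\delta')-\tilde\Pi(0).$$
By (4.4), $\|c^\circ\|_{\Sigma'}\le\|c^\circ\|_{\tilde\Sigma}\le1/2$.

The law $\mathrm N(0,\tilde\Sigma)$ is $\mathrm N(0,\Sigma')$ shifted by $\lambda\zeta v$, and $v^{\mathrm T}\Sigma'^{-1}v=\|b\|_\Sigma^2/\tau^2\le\bar V$. The two laws are therefore within $\lambda\sqrt{\bar V}/2=1/8$ in total variation. If $\Delta^2-\Psi^2\ge\varepsilon^2$, then (C2) and (4.7) give
$$\tilde\Pi(r\delta')-\tilde\Pi(0)\ge\tfrac12-\tfrac14=\tfrac14.$$

Passing from the ideal seed to the actual one changes $\mathrm E_\omega f(y,\omega)$ by at most $\varepsilon_1$ at every $y$. Hence
$$\|c-c^\circ\|_{\Sigma'}\le\|c-c^\circ\|_\Sigma\le\varepsilon_1/\lambda\le1/(8rD).$$
Since $\|\beta^*\|_{\Sigma'}\le D$, (4.8) follows.

**Step four: the iteration.** Start from $S_0(y)=\zeta$, so that $b_0=0$ and $\tau_0=1$. For $j=0,\dots,J-1$, do the following with fresh data.

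1. Generate and store $L$ seeds from $S_j$ as in step two. Let $g_j$ be $\lambda^{-1}$ times the function of Lemma 4.2 for the $f$ of step three, with $x_0=0$.
2. On $K$ rows of amplitude zero, compute the least squares slope $\hat\kappa_j$, without intercept, of $g_j(y)+\zeta$ on $S_j(y)$.
3. Set $S_{j+1}(y)=(1-\hat\kappa_j)S_j(y)+g_j(y)+\zeta$.

Give the subscript $j$ to the quantities of steps one to three for $S_j$, and put $\kappa_j=c_j^{\mathrm T}\Sigma b_j/V_j$. Call round $j$ *good* if
$$\mathrm E_y|g_j(y)-c_j^{\mathrm T}y|\le\varepsilon_0/J\ \text{ for all four amplitudes},\qquad|\hat\kappa_j-\kappa_j|\le1/J.$$

We show by induction that after $j$ good rounds, $S_j$ is $(j\varepsilon_0/J)$-close to a pair $(b_j,\tau_j)$ with $\tau_j\ge1$ and $V_j\le\bar V$. Two unit-variance normal laws differ in total variation by at most the difference of their means. So a good round adds at most $\varepsilon_0/J$ to the distance, whatever the size of $\hat\kappa_j$, and the new pair is
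$$b_{j+1}=(1-\hat\kappa_j)b_j+c_j,\qquad\tau_{j+1}^2=(1-\hat\kappa_j)^2\tau_j^2+1.$$
With $\gamma_j=1+\kappa_j-\hat\kappa_j$, this gives
$$M_{j+1}=\gamma_jM_j+c_j^{\mathrm T}\delta_j',\qquad V_{j+1}=\gamma_j^2V_j+\|c_j\|^2_{\Sigma_j'}+1.\tag{4.9}$$
Every product of at most $J$ of the $\gamma_j$ lies in $[1/4,3]$. By (4.8), $V_{j+1}\le9(2j+3)\le\bar V$, which completes the induction.

Given that the earlier rounds are good, round $j$ fails with probability at most
$$\varepsilon_2=\frac{CJKD^2}{\lambda\varepsilon_0L^{1/4}}+K\varepsilon_0+\frac{2J^2}{K-2}.$$
The first term comes from Lemma 4.2 and Markov's inequality. The second pays for replacing the $K$ regression pairs by exactly normal ones. For those pairs the residual variance is at most $2$ and $V_j\ge1$, so $\mathrm E(\hat\kappa_j-\kappa_j)^2\le2/(K-2)$. Chebyshev's inequality gives the third term.

Suppose that all rounds are good. If $\Delta^2-\Psi_j^2\ge\varepsilon^2$ for every $j<J$, then (4.8) and (4.9) give $M_J\ge J/(32r)$. It would follow that
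$$\Psi_J^2\ge\frac{J}{27\cdot32^2\,r^2}>D^2,$$
contrary to (4.7). So there is a first $j^*<J$ with $\Delta^2-\Psi_{j^*}^2<\varepsilon^2$. By (4.8) and (4.9), $M_{j^*}\ge0$, and hence $\Psi_{j^*}\ge\Delta-\varepsilon$.

**Step five: the classifier.** On $K$ fresh rows of amplitude $a_K$, choose the index $\hat\jmath\le J$ for which $S_j(y)\le0$ occurs least often. Let $\bar\mu$ be the grand mean of $K$ further observations per class. Assign $x$ to class 1 when $S_{\hat\jmath}(2a_K(x-\bar\mu))>0$.

When all rounds are good, each class error of the rule with index $j$ is within $\varepsilon_0$ of $\Phi(-a_K\Psi_j)$. The largest deviation of the $J+1$ validation frequencies from their means has expectation at most $(J+1)/(2\sqrt K)$. Also $\Phi(-a_K\Psi_{j^*})\le R+\varepsilon/5+C/K$. Therefore
$$\mathrm ER_n\le R+\frac\varepsilon5+\frac CK+3\varepsilon_0+\frac{J+1}{\sqrt K}+J\varepsilon_2.$$

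Choose first $K$, then $1/\varepsilon_0$, then $L$ as sufficiently large fixed powers of $\lceil mD/\varepsilon\rceil$. This makes $\varepsilon_1\le\lambda/(8rD)$ and $\mathrm ER_n\le R+\varepsilon$.

The seeds are stored, so one evaluation of $S_j$ takes $2jL$ calls to $T$. The whole procedure uses $O(JKL)$ observations and score evaluations. Its other work consists of linear combinations of rows and linear algebra in dimension $K+1$. This proves the stated cost bounds. □
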